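# Nested Splitting: The Best Ratio for Approximating All Submodular Partitions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy splitting algorithm of Zhao, Nagamochi and Ibaraki builds one chain of nested partitions, of which the first $k$ are within factor $k-1$ of optimal for any nonnegative submodular function. We determine how far this can be improved by a single chain when computation is unlimited. The best factor is $4-(16\pi^2+o(1))(\ln\ln k/\ln k)^2$, and the lower bound already holds for *hypergraph cuts*. We also show that greedy splitting in $r$ rounds of prescribed sizes has ratio exactly $r$, and that the best constant for nested *target splits* lies between 4 and 8.

## 1 Introduction

Let $V$ be a finite set, and let $f:2^V\to\mathbf R$ be nonnegative and *submodular*, i.e., $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for $A,B\subseteq V$. An *$i$-partition* is a partition $\mathcal P$ of $V$ into $i$ nonempty members, and its cost is $f(\mathcal P)=\sum_{X\in\mathcal P}f(X)$. We write $\mathrm{opt}(i)$ for the least cost of an $i$-partition. The *$k$-partition problem in submodular systems* ($k$-PPSS) asks for a $k$-partition of cost $\mathrm{opt}(k)$.

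A *chain* is a sequence $\mathcal P_1=\{V\},\mathcal P_2,\ldots,\mathcal P_k$ in which each partition arises from the previous one by splitting a member in two. It is a *$\rho$-chain* if $f(\mathcal P_i)\le\rho\cdot\mathrm{opt}(i)$ for all $i\le k$. The least $\rho$ for which a $\rho$-chain exists is the *price* of the system, or its price of hierarchy [1]. A splitting algorithm that uses $k$ only to decide when to stop cannot guarantee a ratio below the price, whatever its rule and running time.

Zhao, Nagamochi and Ibaraki [11] analyzed the *greedy splitting algorithm* (GSA), which always makes the cheapest split. Their bound depends on the number $\alpha$ in the next condition.

**Condition 1** *Every partition $\mathcal P$ with at most $k$ members satisfies $\sum_{X\in\mathcal P}f(V-X)\le\alpha f(\mathcal P)$.*

They showed that GSA has ratio $(1+\alpha)(1-\frac1k)$. One can always take $\alpha=k-1$, which gives ratio $k-1$, and one can take $\alpha=1$ if $f$ is symmetric. For the *hypergraph cut problem*, in which each cut hyperedge is paid once, their ratio is $\min(k,d)(1-\frac1k)$. Here $d$ is the *rank*, the largest size of a hyperedge. They also studied adding two members per round (GSA2), and remarked that larger rounds seem difficult to analyze.

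Xiao, Cai and Yao [10] analyzed larger rounds in graphs. Okumoto, Fukunaga and Nagamochi [8] obtained ratio $k+1-2\sqrt{k-1}$ for the $k$-PPSS with a single given $k$. Chandrasekaran and Wang [2] showed that the principal partition sequence gives ratio $4/3$ for monotone functions and 2 for posimodular functions, but $\Omega(|V|/k)$ in general. Santiago [9] proved that ratio $2-\epsilon$ needs exponentially many oracle calls, even for symmetric $f$. To our knowledge, no bound better than $k-1$ was known for the price of a general submodular system.

We first show that any partition can be refined to $k$ members at an extra cost of at most $\mathrm{opt}(k)$. It follows that greedy splitting in $r$ rounds has ratio $r$, and we give an example showing that this is tight. Combined with the doubling method of Lin et al. [6] and Chrobak et al. [3], the same fact bounds the price by 4.

We next construct hypergraphs whose price approaches 4, and prove that no system approaches 4 faster. This gives our main result (Theorem 5): the worst-case price is
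$$4-(16\pi^2+o(1))\Bigl(\frac{\ln\ln x}{\ln x}\Bigr)^2\qquad(x\to\infty),\tag{1}$$
where $x$ may be any of the three parameters $k$, $\alpha$ and $d$ above. The upper bounds on the price use minimum partitions, and we do not claim polynomial time for them.

Finally we show that the worst-case price of symmetric systems is at least the golden ratio, and that of the target split problem is between 4 and 8.

## 2 $k$-PPSS and Splitting in Rounds

Lowering $f(\emptyset)$ to 0 preserves submodularity, Condition 1 and all partition costs, so we assume $f(\emptyset)=0$. Then refining a partition never lowers its cost, and $\mathrm{opt}(i)$ is nondecreasing. If $\mathcal R$ refines $\mathcal Q$, we can pass from $\mathcal Q$ to $\mathcal R$ by single splits without exceeding cost $f(\mathcal R)$.

Let $Y_1,\ldots,Y_t$ be disjoint sets whose union $Y$ contains $W$. Applying submodularity to $W\cup Y_1\cup\cdots\cup Y_{j-1}$ and $Y_j$, and summing over $j$, gives
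$$f(Y)+\sum_j f(W\cap Y_j)\le f(W)+\sum_j f(Y_j).\tag{2}$$
This uncrossing step is standard in the theory of partitions of submodular systems (see Narayanan [7]). We iterate it as follows.

**Lemma 1** *For any partitions $\mathcal P$ and $\mathcal Q$, there are a refinement $\mathcal R$ of $\mathcal Q$ and a common coarsening $\mathcal J$ of $\mathcal P$ and $\mathcal Q$ such that*
$$|\mathcal R|+|\mathcal J|=|\mathcal P|+|\mathcal Q|,\qquad f(\mathcal R)+f(\mathcal J)\le f(\mathcal P)+f(\mathcal Q).$$
*In particular, $|\mathcal R|\ge|\mathcal P|$ and $f(\mathcal R)\le f(\mathcal Q)+f(\mathcal P)-f(V)$.*

**Proof.** Start with $\mathcal J=\mathcal P$ and $\mathcal R=\mathcal Q$, and treat each $W\in\mathcal Q$ in turn. Let $Y_1,\ldots,Y_t$ be the members of the current $\mathcal J$ that meet $W$. Replace them in $\mathcal J$ by their union, and replace $W$ in $\mathcal R$ by $W\cap Y_1,\ldots,W\cap Y_t$. This preserves $|\mathcal R|+|\mathcal J|$, and by (2) it does not increase $f(\mathcal R)+f(\mathcal J)$. At the end, each $W\in\mathcal Q$ lies in a member of $\mathcal J$. The last claim follows from $|\mathcal J|\le|\mathcal Q|$ and $f(\mathcal J)\ge f(V)$. □

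Hypergraph cuts fit our setting as follows. Choose a vertex $v_e$ in each hyperedge $e$, and let $f(S)$ be the total cost of the hyperedges $e$ with $v_e\in S$ and $e\not\subseteq S$. This function is nonnegative and submodular, and $f(\mathcal P)$ is the cost of the hyperedges cut by $\mathcal P$. In $\sum_{X\in\mathcal P}f(V-X)$, a hyperedge $e$ is counted once for each member that meets $e$ and avoids $v_e$. Hence Condition 1 holds with $\alpha=d-1$.

Our examples are *sunflowers*. All hyperedges of a sunflower share one vertex, and every other vertex, called a *leaf*, belongs to exactly one hyperedge. If the hyperedges cut by $\mathcal P$ have $w$ leaves in total, then $|\mathcal P|\le w+1$.

**Theorem 1** *Let $h_1,\ldots,h_r$ be positive integers with sum $k-1$. Consider the algorithm that starts from $\{V\}$ and, in round $t$, takes a cheapest refinement with $h_t$ more members. Its worst-case ratio for the $k$-PPSS is exactly $r$.*

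**Proof.** Apply Lemma 1 to the current partition and a minimum $k$-partition, and coarsen $\mathcal R$ to the required size. This shows that a round adds at most $\mathrm{opt}(k)-f(V)$ to the cost. Hence the ratio is at most $r$.

For tightness, take a sunflower with a hyperedge of cost 1 that has $k-1$ leaves, so that $\mathrm{opt}(k)\le1$. Add hyperedges $e_1,\ldots,e_r$, where $e_t$ has $h_t$ leaves and cost $c_t$, and $1-\epsilon<c_1<\cdots<c_r<1$. By induction, round $t$ cuts only $e_t$ and makes its leaves singletons. The total cost exceeds $(1-\epsilon)r$. □

Thus adding $h$ members per round has ratio $\lceil(k-1)/h\rceil$, which settles the question of larger rounds in [11] for general systems. For GSA2 this agrees with the value $\frac{k-1}2$ of [11, Theorem 6] when $k$ is odd, and corrects it to $\frac k2$ when $k$ is even.

A constant ratio is obtained by letting the costs determine the rounds. Put $\mathrm{opt}(i)=\infty$ for $i>k$, and let $M(x)$ be the number of indices $i$ with $\mathrm{opt}(i)\le x$. Fix a positive $x_0\ge f(V)$ such that $\mathrm{opt}(i)=f(V)$ for all $i\le M(x_0)$.

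**Table 1:** Splitting by doubling.

| | |
|---|---|
| 1 | $\mathcal Q_0\leftarrow$ a minimum $M(x_0)$-partition; $t\leftarrow0$; |
| 2 | **while** $\lvert\mathcal Q_t\rvert<k$ **do** |
| 3 | $\quad t\leftarrow t+1$; $x_t\leftarrow2x_{t-1}$; |
| 4 | $\quad\mathcal Q_t\leftarrow$ a cheapest refinement of $\mathcal Q_{t-1}$ with $M(x_t)$ members; |
| 5 | Output a chain through $\mathcal Q_0,\ldots,\mathcal Q_t$. |

**Theorem 2** *Every nonnegative submodular system has a 4-chain.*

**Proof.** In Table 1, the partitions up to $\mathcal Q_0$ are optimal. By Lemma 1, $f(\mathcal Q_t)\le x_0+\cdots+x_t<4x_{t-1}$. Every size $i$ first reached in round $t$ has $\mathrm{opt}(i)>x_{t-1}$. □

## 3 Lower Bound via Hypergraph Cuts

In this section and the next, $\rho=4\cos^2\delta$ for a small $\delta>0$. Suppose that we have paid $C$ and have covered all sizes whose optimum is at most $x$. The next round can then spend about $\rho x-C$, which suggests the map $(x,C)\mapsto(\rho x-C,\rho x)$. Such recurrences are familiar from searching a line within a known distance [4].

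We describe this map by an angle. For $0<\theta<\pi$, let
$$u(\theta)=\frac\rho2-\sin2\delta\,\cot\theta,\qquad g(\theta)=\rho-u(\theta)=2\cos\delta\,\frac{\sin(\theta+\delta)}{\sin\theta}.$$
The function $u$ is an increasing bijection from $(0,\pi)$ to $\mathbf R$, and
$$u'(\theta)=\frac{\sin2\delta}{\sin^2\theta},\qquad u(\theta+\delta)=\frac{\rho}{g(\theta)}\quad\text{if }\theta+\delta<\pi.\tag{3}$$
So if $C/x=u(\theta)$, the map multiplies $x$ by $g(\theta)$ and adds $\delta$ to the angle. It can be iterated only about $\pi/\delta$ times.

A chain can do better than this, because the members gained in different rounds add up. Our example makes this benefit $o(\delta^2)$ per round, by letting the number of members grow by a factor of about $\delta^{-2}$ whenever the cost doubles.

**Theorem 3** *For every $\eta>0$ and all sufficiently small $\delta$, the following holds. If*
$$\ln k\ge(2\pi+\eta)\,\delta^{-1}\ln(1/\delta),$$
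*then there is a hypergraph of rank $k$ whose cut problem has no $\rho$-chain $\mathcal P_1,\ldots,\mathcal P_k$.*

**Proof.** Fix a small $\epsilon>0$. All $o(1)$ terms refer to $\delta\to0$. Let
$$\gamma=\frac{(2+\epsilon)\ln(1/\delta)}{\ln(2-\epsilon)},\qquad \xi=(2-\epsilon)^{-\gamma}=\delta^{2+\epsilon}.$$
Take the sunflower that has, for each $m=1,\ldots,k-1$, one hyperedge with $m$ leaves and cost $m^{1/\gamma}$. Then $\mathrm{opt}(m+1)\le m^{1/\gamma}$. Suppose that it has a $\rho$-chain.

For a set $E$ of hyperedges, let $w(E)$ be its number of leaves. Put $E_0=\emptyset$. As long as $w(E_t)+2\le k$, let $E_{t+1}$ be the set of hyperedges cut by $\mathcal P_{w(E_t)+2}$. Then $w(E_{t+1})>w(E_t)$, so the indices of these partitions increase and $E_t\subset E_{t+1}$.

Let $C_t$ be the cost of $E_t$, and put
$$b_t=C_t-C_{t-1},\qquad y_t=(1+b_1^\gamma+\cdots+b_t^\gamma)^{1/\gamma}.$$
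Since $\gamma\ge1$, hyperedges of total cost $b$ have at most $b^\gamma$ leaves. Hence $w(E_t)+1\le y_t^\gamma$, and therefore $C_{t+1}\le\rho y_t$. For the last index $T$ we have $k\le y_T^\gamma$. It remains to bound $y_T$.

Let $u_t=C_t/y_t\in[0,4]$. For the step from $t$ to $t+1$, write $\beta=b_{t+1}/y_t$ and $N=y_{t+1}/y_t=(1+\beta^\gamma)^{1/\gamma}$. Then
$$u_t+\beta\le\rho,\qquad u_{t+1}=(u_t+\beta)/N.$$
We consider two cases.

1. $|\beta-2|\ge\epsilon$. We have
$$N(u_{t+1}-u_t)\ge\beta-(4-\beta)(N-1).$$
If $\beta\le1$, then $N-1\le\beta/\gamma$, and the right side is at least $\beta/2$. If $1<\beta\le4$, then $N\le2^{1/\gamma}\beta$, and the right side is at least $(\beta-2)^2-12(2^{1/\gamma}-1)\ge\epsilon^2/2$. In both cases it is at least $\epsilon^2\beta/8$. Since $N\le1+\beta\le5$, we obtain $u_{t+1}-u_t\ge(\epsilon^2/40)\ln N$.

2. $|\beta-2|<\epsilon$. Now $N\le(1+\xi)\beta$. Let $u_t=u(\theta)$. Since $g(\theta)\ge\beta>1$, we have $\theta+\delta<\pi$, and
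$$u_{t+1}\ge(1-\xi)\Bigl(1+\frac{u_t}{\rho-u_t}\Bigr)\ge u(\theta+\delta)-4\xi.$$
By (3), the angle increases by at least $\delta-4\xi/\sin2\delta=(1-o(1))\delta$.

Thus $u_t$ increases in every step. The steps of case 1 contribute at most $160/\epsilon^2$ to $\ln y_T$. There are at most $(1+o(1))\pi/\delta$ steps of case 2, and each contributes at most $\ln(2+\epsilon)+\xi$. Hence
$$\ln k\le\gamma\ln y_T\le(1+o(1))\,(2+\epsilon)\pi\,\frac{\ln(2+\epsilon)}{\ln(2-\epsilon)}\,\delta^{-1}\ln(1/\delta).$$
For small $\epsilon$, this contradicts the assumption on $k$. □

## 4 Splitting with the Optimal Ratio

We now show that the growth in the above example is necessary. Doubling alone does not give this, since we must also use the members or the cost that Lemma 1 saves through $\mathcal J$. We first bound the growth of $M$ in terms of $\alpha$.

**Lemma 2** *Under Condition 1, for $y\ge x_0$ and $z\ge2y$,*
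$$M(z)-M(2y)\le(1+\alpha)\,\frac zy\,\bigl(M(2y)-M(y)+1\bigr).$$

**Proof.** Let $m=M(z)$, and assume $m>M(2y)$. Let $\mathcal P$ be a minimum $m$-partition and $\mathcal Q$ a minimum $i$-partition, where $i<m$. At most $i$ members of $\mathcal P$ are unions of members of $\mathcal Q$. Every other $X\in\mathcal P$ splits some $W\in\mathcal Q$. As in [11], submodularity gives
$$f(W\cap X)+f(W-X)-f(W)\le f(X)+f(V-X)-f(V).$$
Averaging over these $X$ and using Condition 1, we get
$$\mathrm{opt}(i+1)-\mathrm{opt}(i)\le\frac{(1+\alpha)z}{m-i}.$$
Sum this over $M(y)\le i\le M(2y)$. The left sides add up to more than $y$, and each right side is at most $(1+\alpha)z/(m-M(2y))$. □

Call a partition *reachable* if it is the last partition of a $\rho$-chain, of any length. Recall that $\mathrm{opt}(i)=\infty$ for $i>k$. For $z\ge x_0$, define
$$\begin{aligned}F(z)&=\min\{f(\mathcal Q)\mid\mathcal Q\text{ reachable},\ |\mathcal Q|\ge M(z)\},\\ \tilde F(z)&=z+\min\{f(\mathcal Q)\mid\mathcal Q\text{ reachable},\ f(\mathcal Q)+z\le\rho\cdot\mathrm{opt}(|\mathcal Q|+1)\},\end{aligned}$$
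where $\min\emptyset=\infty$. Thus $\tilde F(z)$ is the cost of covering $M(z)$ if the last round is charged the full amount $z$. Both $F(z)$ and $\tilde F(z)-z$ are nondecreasing, and $F(x_0)\le x_0$. Our goal is to show that $F$ is finite everywhere.

**Lemma 3** *Let $x,z\ge x_0$.*

(a) *$F(z)\le\tilde F(z)$.*

(b) *If $F(x)\le u(\theta)x$, $\theta+\delta<\pi$ and $z=g(\theta)x$, then $\tilde F(z)\le u(\theta+\delta)z$.*

(c) *Let $\mu,\kappa>0$ and $\rho z/\mu<\tilde F(z)<\infty$. Suppose that*
$$M((1+\kappa)z)-M(z)\le M(z/\mu)-M(z/8).\tag{4}$$
*Then $F(z)\le\tilde F(z)-z/8$ or $F((1+\kappa)z)\le\tilde F((1+\kappa)z)-\kappa z$.*

**Proof.** (a) Assume that $\tilde F(z)$ is finite, and let $\mathcal Q$ attain it. Apply Lemma 1 to $\mathcal Q$ and a minimum $M(z)$-partition. The resulting $\mathcal R$ has at least $M(z)$ members, and
$$f(\mathcal R)\le\tilde F(z)-f(\mathcal J)\le\rho\cdot\mathrm{opt}(|\mathcal Q|+1).$$
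So $\mathcal R$ is reachable, which proves (a).

(b) A partition $\mathcal Q'$ attaining $F(x)$ has $\mathrm{opt}(|\mathcal Q'|+1)>x$ and $f(\mathcal Q')+z\le\rho x$. Hence $\tilde F(z)\le\rho x=u(\theta+\delta)z$ by (3).

(c) Take $\mathcal Q,\mathcal R,\mathcal J$ as in (a). If $|\mathcal J|>M(z/8)$, then $f(\mathcal J)>z/8$, and the first alternative holds. Otherwise, note that $\mathrm{opt}(|\mathcal Q|+1)\ge\tilde F(z)/\rho>z/\mu$, so $|\mathcal Q|\ge M(z/\mu)$. By Lemma 1 and (4),
$$|\mathcal R|\ge M(z)+M(z/\mu)-M(z/8)\ge M((1+\kappa)z).$$
Hence $F((1+\kappa)z)\le\tilde F(z)\le\tilde F((1+\kappa)z)-\kappa z$. □

From now on, $\epsilon>0$ is a small constant, $\tau=\epsilon^2$, and $\delta$ is sufficiently small in terms of $\epsilon$. Constants hidden in $O(\epsilon)$ are absolute, and other hidden constants may depend on $\epsilon$. On $[\tau,\pi-\tau]$, both $u$ and $g$ equal $2+O(\delta)$. In particular, $\frac12<\ln g<1$ there.

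We work on a logarithmic scale, and call $s\ge\ln x_0$ *low* if $F(e^s)\le u(\tau)e^s$. The point $\ln x_0$ is low. We will show that every low point is followed by another. First, a low point gives access to every point of a long interval.

**Lemma 4** *If $s_0$ is low, then there is an interval $\Omega\subset[s_0+1,\infty)$ of length $(\pi-3\epsilon)(\ln2)/\delta$ such that $\tilde F(e^s)\le u(\pi-\tau)e^s$ for all $s\in\Omega$.*

**Proof.** Let $\theta\in[\tau,3\tau]$, and let $n$ be an integer with $\epsilon\le n\delta\le\pi-\epsilon$. Then $F(e^{s_0})\le u(\theta)e^{s_0}$ and $\theta+n\delta\le\pi-\tau$. Applying Lemma 3(a) and (b) $n$ times proves the required inequality at
$$\sigma_n(\theta)=s_0+n\ln(2\cos\delta)+\ln\frac{\sin(\theta+n\delta)}{\sin\theta}.$$

We have $|\cot|=O(1/\epsilon)$ on $[\tau+n\delta,3\tau+n\delta]$, with an absolute constant. Hence
$$\sigma_n(\tau)-\sigma_n(3\tau)\ge\ln3-O(\epsilon)>1.$$
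On the other hand, $\frac12<\sigma_n(\tau)-\sigma_{n-1}(\tau)<1$. By continuity, the values of $\sigma_n$ on $[\tau,3\tau]$ cover $[\sigma_{n-1}(\tau),\sigma_n(\tau)]$. As $n$ varies, these intervals form one interval of length $(\pi-2\epsilon)(\ln2)/\delta-O(1)$, which starts beyond $s_0+1$. □

We cannot simply follow one sequence of rounds through $\Omega$, because it may miss all the points where Lemma 3(c) applies. Instead we follow all sequences together. The map $(s,\theta)\mapsto(s+\ln g(\theta),\theta+\delta)$ preserves area, and we borrow the flux argument used for such maps in dynamics. Let
$$\Delta(s)=e^{-s}\bigl(\tilde F(e^s)-F(e^s)\bigr),\qquad K=4\pi/\sin^2\tau.$$

**Lemma 5** *If the interval $\Omega$ of Lemma 4 has no low point, then $0\le\Delta\le K\delta$ on $\Omega$, and $\int_\Omega\Delta(s)\,ds\le K\delta$.*

**Proof.** For $s\in\Omega$, define angles $a(s)$ and $\tilde a(s)$ by $F(e^s)=u(a(s))e^s$ and $\tilde F(e^s)=u(\tilde a(s))e^s$. They are measurable, since $F$ and $\tilde F$ are monotone, and $\tau<a\le\tilde a\le\pi-\tau$. By (3),
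$$0\le\Delta\le\frac{2\delta}{\sin^2\tau}\,(\tilde a-a).$$
This proves the first claim. For the second, it suffices to show $\int_\Omega(\tilde a-a)\,ds\le2\pi$.

Let $L(\theta)$ and $\tilde L(\theta)$ be the measures of $\{s\in\Omega\mid a(s)\le\theta\}$ and $\{s\in\Omega\mid\tilde a(s)\le\theta\}$. Fix $\theta\in[\tau,\pi-\tau]$, and translate the first set by $\ln g(\theta)$. A part of measure at most 1 leaves $\Omega$. By Lemma 3(b), the rest satisfies $\tilde a\le\theta+\delta$. Hence $L(\theta)\le\tilde L(\theta+\delta)+1$, and
$$\int_\Omega(\tilde a-a)\,ds=\int_\tau^{\pi-\tau}(L-\tilde L)\,d\theta\le\int_\tau^{\pi-\tau}\bigl(\tilde L(\theta+\delta)-\tilde L(\theta)+1\bigr)\,d\theta\le\delta|\Omega|+\pi\le2\pi.\qquad\square$$

**Theorem 4** *For every $\eta>0$ and all sufficiently small $\delta$, the following holds for every $k$. If a nonnegative submodular system satisfies Condition 1 with*
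$$\ln(1+\alpha)\le(2\pi-\eta)\,\delta^{-1}\ln(1/\delta),$$
*then it has a $\rho$-chain $\mathcal P_1,\ldots,\mathcal P_k$.*

**Proof.** It suffices to show that the interval $\Omega$ of Lemma 4 always contains a low point. Indeed, low points are then unbounded, so $F(z)<\infty$ for some $z\ge\mathrm{opt}(k)$. Suppose that $\Omega$ has no low point. We will show that $M$ grows faster than Lemma 2 allows.

Put
$$\ell=\lceil1/\epsilon\rceil,\qquad\lambda=(\ln2)/\ell,\qquad p=\ell+2,\qquad\mu=2^{1+1/\ell}.$$
Starting from its left end, divide $\Omega$ into consecutive cells $I_1,\ldots,I_N$ of length $\lambda$, each open on the left and closed on the right. Discard the remainder, so that $N\ge(\pi-3\epsilon)\ell/\delta-1$. Let $n_j$ be the number of indices $i$ with $\ln\mathrm{opt}(i)\in I_j$.

For $0<\kappa\le\min(\frac18,\frac\lambda2)$, call $s$ *$\kappa$-sparse* if it lies in the left half of a cell and $z=e^s$ satisfies (4). On $\Omega$ we have $\tilde F(e^s)>u(\tau)e^s>\rho e^s/\mu$. So Lemma 3(c) shows that a $\kappa$-sparse point $s$ satisfies
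$$\Delta(s)\ge\kappa/2\quad\text{or}\quad\Delta(s+\ln(1+\kappa))\ge\kappa/2.$$
Both points lie in the same cell. Lemma 5 now gives two facts.

1. There is no $\kappa$-sparse point for $\kappa=3K\delta$.
2. For every $\kappa$ in the above range, the $\kappa$-sparse points have measure at most $4K\delta/\kappa$.

Let $j>p$, and let $s$ be a point of the left half of $I_j$ that is not $\kappa$-sparse. By the choice of $p$, the cell $I_{j-p}$ lies in $(s-\ln8,\,s-\ln\mu]$. Since (4) fails, the interval $(s,s+\ln(1+\kappa)]\subset I_j$ contains $\ln\mathrm{opt}(i)$ for at least $n_{j-p}+1$ indices $i$. Each index is counted for a set of points $s$ of measure at most $\kappa$. Integrating over $s$, we get
$$n_j\ge\frac{\lambda}{4\kappa}\,(n_{j-p}+1),\tag{5}$$
provided that the $\kappa$-sparse points of $I_j$ have measure at most $\lambda/4$.

With $\kappa=3K\delta$, fact 1 and (5) give $n_j\ge n_{j-p}$ for every $j>p$. With $\kappa=\delta^{2-\epsilon}$, fact 2 shows that (5) holds for all but $O(\delta^{\epsilon-1})=o(1/\delta)$ of these cells.

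Choose $j_0\le\ell$ with $n_{j_0}=\max(n_1,\ldots,n_\ell)$. Follow the cells $j_0,j_0+p,j_0+2p,\ldots$ up to the last such index $j_1\le N$. This takes at least $(\pi-O(\epsilon))/\delta$ steps. No step decreases $n_j+1$, and all but $o(1/\delta)$ steps multiply it by at least $\frac\lambda4\delta^{\epsilon-2}$. Therefore
$$\ln\frac{n_{j_1}+1}{n_{j_0}+1}\ge(2\pi-O(\epsilon))\,\delta^{-1}\ln(1/\delta).\tag{6}$$

Now apply Lemma 2 with $\ln y$ and $\ln z$ equal to the two ends of $\Omega$. The first $\ell$ cells make up $(\ln y,\ln2y]$, so
$$M(2y)-M(y)+1\le\ell(n_{j_0}+1),\qquad n_{j_1}\le M(z)-M(2y),\qquad z/y\le e^{\pi/\delta}.$$
Hence the left side of (6) is at most $\ln(1+\alpha)+\pi/\delta+\ln(2\ell)$. If $\epsilon$ is small in terms of $\eta$, this contradicts the assumption on $\alpha$. □

The two bounds match, and we obtain the result announced in Section 1.

**Theorem 5** *In each of the following classes, the supremum of the price is given by (1).*

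(a) *All nonnegative submodular systems with chains of length $k$, where $x=k$.*

(b) *All nonnegative submodular systems and all $k$ for which Condition 1 holds, where $x=\alpha$.*

(c) *The cut problem in all hypergraphs of rank at most $d$, for all $k$, where $x=d$.*

**Proof.** Let $\delta=c\ln\ln x/\ln x$ for a constant $c>0$. Then
$$\delta^{-1}\ln(1/\delta)=(1+o(1))\frac{\ln x}{c},\qquad4-\rho=(4c^2+o(1))\Bigl(\frac{\ln\ln x}{\ln x}\Bigr)^2.$$
All three classes satisfy Condition 1 with $\alpha\le x$. So for $c<2\pi$ and large $x$, Theorem 4 bounds the price by $\rho$. The example of Theorem 3 with $k=\lfloor x\rfloor$ belongs to all three classes. So for $c>2\pi$ and large $x$, the supremum is at least $\rho$. Let $c\to2\pi$. □

## 5 Symmetric Systems and Target Split Problem

For symmetric $f$, GSA gives a 2-chain. The next example limits any improvement.

**Theorem 6** *For every $m\ge2$, some nonnegative symmetric submodular system with $k=2m$ has price at least $(1-\frac1m)\varphi$, where $\varphi=(1+\sqrt5)/2$.*

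**Proof.** Let $V=U_1\cup U_2$, where $|U_1|=2m$, $|U_2|=m$ and $|U_1\cap U_2|=1$. Define
$$f(S)=\frac{\min(|U_1\cap S|,|U_1-S|)}{2m}+\frac{\min(|U_2\cap S|,|U_2-S|)}{\varphi m}.$$
Splitting $U_1$ or $U_2$ completely shows that $\mathrm{opt}(2m)\le1$ and $\mathrm{opt}(m)\le1/\varphi$.

Suppose that a partition induces $j_1+1$ classes on $U_1$ and $j_2+1$ classes on $U_2$. Then it has at most $j_1+j_2+1$ members. By considering whether a class contains more than half of $U_1$ or $U_2$, we see that its cost is at least
$$\min(1,j_1/m)+\varphi^{-1}\min(1,2j_2/m).$$

Consider any chain. If $\mathcal P_m$ has $j_2\le m/2$, then it costs at least $1-\frac1m$, because $j_1+j_2\ge m-1$ and $2/\varphi>1$. Otherwise $\mathcal P_{2m}$ also has $j_2>m/2$. It has $j_1\ge m$ as well, because $j_2\le m-1$. Hence it costs at least $1+\varphi^{-1}=\varphi$. □

In the *target split problem* [11], a set $T\subseteq V$ with $|T|\ge k$ is given. Only *valid* partitions are allowed, namely those in which every member meets $T$. We define $\mathrm{opt}$, chains and the price using valid partitions. Lemma 1 may create members without targets, so we need a replacement.

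**Lemma 6** *For valid partitions $\mathcal P$ and $\mathcal Q$, there is a valid refinement $\mathcal R$ of $\mathcal Q$ with $|\mathcal R|\ge|\mathcal P|$ and $f(\mathcal R)\le2f(\mathcal Q)+f(\mathcal P)$.*

**Proof.** Let $\mathcal Q=\{W_1,\ldots,W_q\}$. Choose one target in each $X\in\mathcal P$. Let $Y_i$ be the union of those $X$ whose chosen target lies in $W_i$. If $Y_i\ne\emptyset$, split $W_i$ into the sets $W_i\cap X$ for $X\subseteq Y_i$, and attach $W_i-Y_i$ to one of them. Otherwise keep $W_i$. This gives a valid $\mathcal R$ with $|\mathcal R|\ge|\mathcal P|$. Applying (2) to $W_i\cap Y_i$ and the members of $\mathcal P$ in $Y_i$, we get
$$f(\mathcal R)\le\sum_i\bigl(f(W_i\cap Y_i)+f(W_i-Y_i)\bigr)+f(\mathcal P)-\sum_jf(Y_j).\tag{7}$$

Write $f_A(S)=f(A\cup S)-f(A)$ and $A_i=W_1\cup\cdots\cup W_{i-1}$. By submodularity, $f(S)-f_{A_i}(S)$ is nondecreasing for $S\subseteq W_i$. Also,
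$$f_{A_i}(W_i\cap Y_i)+f_{A_i}(W_i-Y_i)\le\sum_jf_{A_i}(W_i\cap Y_j)\le\sum_jf_{A_i\cap Y_j}(W_i\cap Y_j).$$
Hence
$$f(W_i\cap Y_i)+f(W_i-Y_i)\le2\bigl(f(W_i)-f_{A_i}(W_i)\bigr)+\sum_jf_{A_i\cap Y_j}(W_i\cap Y_j).$$
Summed over $i$, the right side telescopes to $2f(\mathcal Q)-2f(V)+\sum_jf(Y_j)$. Substituting this in (7) proves the lemma. □

**Theorem 7** *Over all nonnegative submodular systems, target sets and $k$, the supremum of the price of the target split problem is between 4 and 8.*

**Proof.** The lower bound is Theorem 5 with $T=V$. For the upper bound, run Table 1 on valid partitions with $x_t=4x_{t-1}$. Lemma 6 gives $f(\mathcal Q_t)\le2f(\mathcal Q_{t-1})+x_t$, so $f(\mathcal Q_t)\le2x_t=8x_{t-1}$ by induction. The intermediate partitions are valid, since they are coarsenings of $\mathcal Q_t$. □

## 6 Conclusion and Remark

We have determined the best ratio that one chain of splits can guarantee in nonnegative submodular systems, including its second-order term in each of $k$, $\alpha$ and $d$. The growing ratios of GSA are therefore due to its choice of splits, while nestedness itself costs a factor that tends to 4. The same constant is the price of hierarchy for $k$-center clustering with centers inside the clusters [1], where chains are built by merging. For other uses of doubling, see the survey [5].

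Our lower bounds on the price do not apply to an algorithm that is designed for one given $k$ and ignores the other sizes. We leave open the exact price for symmetric systems, which lies in $[\varphi,2]$, and for target splits, which lies in $[4,8]$.

## References

[1] A. Arutyunova and H. Röglin. The Price of Hierarchical Clustering. In Proc. ESA 2022. arXiv:2205.01417.

[2] K. Chandrasekaran and W. Wang. Approximating Submodular $k$-Partition via Principal Partition Sequence. In Proc. APPROX 2023. arXiv:2305.01069.

[3] M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental Medians via Online Bidding. Algorithmica 50, pp. 455–478, 2008.

[4] C. Hipke, C. Icking, R. Klein and E. Langetepe. How to Find a Point on a Line within a Fixed Distance. Discrete Applied Mathematics 93, pp. 67–73, 1999.

[5] C. Kenyon-Mathieu and M. Chrobak. Competitiveness via Doubling. SIGACT News 37, No. 4, 2006.

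[6] G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A General Approach for Incremental Approximation and Hierarchical Clustering. SIAM J. Comput. 39, pp. 3633–3669, 2010.

[7] H. Narayanan. The Principal Lattice of Partitions of a Submodular Function. Linear Algebra and its Applications 144, pp. 179–216, 1991.

[8] K. Okumoto, T. Fukunaga and H. Nagamochi. Divide-and-Conquer Algorithms for Partitioning Hypergraphs and Submodular Systems. Algorithmica 62, pp. 787–806, 2012.

[9] R. Santiago. New Approximations and Hardness Results for Submodular Partitioning Problems. arXiv:2006.14312.

[10] M. Xiao, L. Cai and A. C. Yao. Tight Approximation Ratio of a General Greedy Splitting Algorithm for the Minimum $k$-Way Cut Problem. Algorithmica 59, pp. 510–520, 2011.

[11] L. Zhao, H. Nagamochi and T. Ibaraki. Greedy Splitting: A Unified Approach for Approximating Some Partition Problems. RIMS Kôkyûroku 1241, pp. 139–147, 2001. See also their article in Mathematical Programming 102, pp. 167–183, 2005.
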